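\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\norm}[1]{\Vert #1\Vert_p}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Low}{\mathcal{L}}
\newcommand{\High}{\mathcal{H}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Aup}{A_{\uparrow}}
\newcommand{\Adn}{A_{\downarrow}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A discontinuous absorbing-state transition in $p$-adic networks\\ of two-state neurons with steep firing rates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
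The $p$-adic Buice--Cowan theory of Z\'u\~niga-Galindo predicts that a hierarchical network
with couplings $\norm{x}^{-N-\sigma}$ becomes active at a critical point, with mean-field
avalanches when $N>2\sigma$. We prove that a steep firing rate, such as the Wilson--Cowan
sigmoid at high gain, produces a first-order transition instead. We consider two-state
neurons and assume that $0<\sigma<N/2$, that $p$ is large, and that the gain is large.
Below a transition point, activity dies out from every initial state. At that point the
sustained activity jumps to a value close to one, while the mean avalanche size is still
at most two. The transition point is given approximately by a Maxwell rule for the
logarithm of the firing rate. For the sigmoid it is exponentially large in the gain,
whereas the threshold of the Wilson--Cowan equation stays bounded. The proof is a
renormalization-group construction that uses no detailed balance, no duality and no
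symmetry between the phases. Its main step is a coupling which shows that a ball of any
size forgets its internal state long before it changes phase, up to a small shift of its
input.
\end{abstract}

\maketitle

\section{Introduction}

A network of excitatory neurons without external input either falls silent or sustains its
own activity. The critical brain hypothesis places cortex on the border between these
regimes, and takes the border to be a critical point with avalanches of all
sizes~\cite{BeggsPlenz}. Buice and Cowan connected this picture with directed percolation
(DP) through a stochastic model of spiking neurons~\cite{BuiceCowan}. Z\'u\~niga-Galindo
recently developed their theory for neurons indexed by $p$-adic numbers, with couplings
proportional to $\norm{x}^{-N-\sigma}$~\cite{ZG,ZGshort}. He argued that the upper critical
dimension is $2\sigma$, so that for $N>2\sigma$ the onset of activity is a mean-field
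critical point.

That analysis rests on three local properties of the firing rate: $f(0)=0$, $f'(0)>0$ and
$f''(0)<0$. The response function of Wilson and Cowan~\cite{WilsonCowan} is a sigmoid, and
its main feature is global: several inputs together are far more effective than each of
them alone. The resulting mean-field equation is bistable. This does not settle the order
of the transition in the stochastic network, because every finite module keeps switching
between its two states. Switching at all levels of the hierarchy could round the jump of
the activity and restore a critical point. We show that, for a class of $p$-adic networks
with $N>2\sigma$, it does not.

\paragraph*{Discontinuous transitions into an absorbing state.}
The question goes back to Schl\"ogl's second model~\cite{Schlogl,Grassberger}. On
$\mathbb Z^d$ the ordinary contact process has a continuous transition~\cite{BG}.
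Cooperative versions of it show a discontinuous one in simulations~\cite{Durrett,LiuGuoEvans};
see Ref.~\cite{Lorenzoni} for recent work on threshold models. Proofs of discontinuity are
available for threshold contact processes on regular trees~\cite{FontesSchonmann} and
random regular graphs~\cite{ChatterjeeDurrett}. In those graphs the boundary of a small
set is comparable to its volume. A $p$-adic network is finite dimensional, and the input
per neuron that a ball receives from outside tends to zero as the ball grows. The balls
are then subject to nucleation at every scale. For hierarchical modular networks with
quenched heterogeneity, simulations indicate that the jump can be
rounded~\cite{VillaMartin}. We know of no earlier proof that cooperation gives a
discontinuous absorbing-state transition in a homogeneous network with power-law
couplings.

\paragraph*{Results and comparison with the critical theory.}
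We use the two-state form of the stochastic Wilson--Cowan
model~\cite{BuiceCowan,Benayoun}, in which a neuron carries at most one effective spike. An
active neuron decays at rate one, and a quiescent neuron fires at rate $b\,f(s)$, where
$s$ is its input. Theorem~\ref{thm:main} assumes that $p^{\sigma}$ and $p^{N-2\sigma}$ are
large and that $f$ has a large gain $\beta$. It gives a value $b_c$ below which all
activity dies out. At $b_c$ there is a stationary state with almost all neurons active,
and yet the mean size of an avalanche started in the silent state is at most two.
Table~\ref{tab:comparison} compares these conclusions with the two existing descriptions.
The theorem also covers some firing rates that satisfy all three local conditions above.
For two-state neurons, therefore, those conditions and $N>2\sigma$ do not imply a critical
onset.

\begin{table}[h]
\caption{The onset of sustained activity for $N>2\sigma$. The last two columns refer to
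two-state neurons with the sigmoid~\eqref{eq:sigmoid} at large gain $\beta$. The last
column also requires $p^\sigma$ and $p^{N-2\sigma}$ to be large.}
\label{tab:comparison}
\begin{ruledtabular}
\begin{tabular}{llll}
 & Ultrametric DP~\cite{ZG} & Wilson--Cowan equation & Theorem~\ref{thm:main}\\
\hline
Status & field theory & no fluctuations & proved\\
Activity at the onset & $0$ & positive & at least $1-C/\beta$\\
Mean avalanche size at the onset & infinite & --- & at most $2$\\
Position of the onset & nonuniversal & $b\to s_*/(1-s_*)$ &
$\ln b=\beta\,[s_*^2/2+O(p^{-\sigma})]$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Method.}
We show that a ball of any level behaves as a single two-state neuron. Its response to
outside input is described by the logarithm of the odds of being active. In one step up
the hierarchy this function is replaced by a sum of its translates, and its range is
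multiplied by about $p^{N-\sigma}$. This is the dynamical counterpart of the growth of the
block interaction in Dyson's model~\cite{Dyson}. The treatment of a block as one site is
due, for hierarchical contact processes, to Athreya and Swart~\cite{AthreyaSwart}, who used
a one-sided comparison to prove survival. Our estimates of exit times are of the usual
Freidlin--Wentzell type~\cite{FW}.

To follow a transition point through infinitely many levels, one needs upper and lower
bounds that match. Errors made at one level are amplified at the next, and a ball could
have slow internal variables that affect its switching rates. The new step,
Lemma~\ref{lem:memory}, removes both difficulties. It compares two copies of a ball whose
inputs differ slightly, and puts them in order one child at a time, using the spontaneous
switching of the children. The comparison restores the precision at every level.

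\paragraph*{Organization of the paper.}
Section~\ref{sec:model} defines the network and states the theorem.
Section~\ref{sec:regular} formulates the property that is passed from level to level, and
Sec.~\ref{sec:RG} proves the renormalization step. Section~\ref{sec:active} constructs the
transition point and the active phase. Section~\ref{sec:silent} treats the silent phase
and the avalanches. Section~\ref{sec:discussion} lists open problems. The Appendix
contains the estimates for a chain of birth-and-death type.

\paragraph*{Mathematical format.}
All numbered statements are proved in full. Apart from elementary facts on Poisson
processes and martingales, we use only the existence and monotonicity of attractive spin
systems, recalled in Sec.~\ref{sec:dynamics}. Heuristic remarks are marked as such.

\section{The $p$-adic two-state model}\label{sec:model}

\subsection{Neuron geometry}

The neurons are the points of $\Qp^N/\Zp^N$, with the distance $\norm{i-j}$. A ball of
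radius $p^k$, $k\ge0$, is a \emph{ball of level} $k$; thus levels are counted upward from
the neurons. Put
\begin{equation}
M=p^N,\qquad \theta=p^{-\sigma}.
\end{equation}
A ball of level $k$ has $M^k$ neurons. For $k\ge1$ it is the union of $M$ balls of level
$k-1$, its \emph{children}. In a configuration $\eta$, neuron $i$ is active if $\eta_i=1$
and quiescent if $\eta_i=0$. The \emph{density} of a ball is its fraction of active
neurons. Let $x_k(i)$ be the density of the ball of level $k$ that contains $i$. The input
of neuron $i$ is
\begin{equation}
s_i=(1-\theta)\sum_{k\ge1}\theta^{k-1}x_k(i)=\sum_jw_{ij}\eta_j\in[0,1].
\label{eq:input}
\end{equation}
Summing a geometric series gives, for $i\ne j$,
\begin{equation}
w_{ij}=\frac{1-\theta}{\theta(1-\theta/M)}\,\norm{i-j}^{-N-\sigma},
\end{equation}
which is the power-law kernel of Ref.~\cite{ZG}. The weight $w_{ii}$ plays no role, since
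only quiescent neurons can fire.

\subsection{Dynamics and firing rates}\label{sec:dynamics}

Let $f:[0,1]\to[0,\infty)$ be Lipschitz and nondecreasing, and let $b>0$. An active neuron
becomes quiescent at rate $1$. A quiescent neuron $i$ becomes active at rate $b\,f(s_i)$.
These rates define an attractive spin system~\cite[Secs.~I.3 and III.2]{Liggett}. In
particular, when all neurons are active initially, the limit
\begin{equation}
\rho(b)=\lim_{t\to\infty}\PP(\text{neuron $i$ is active at time $t$})
\end{equation}
exists, does not depend on $i$, and is nondecreasing in $b$. If $\rho(b)=0$, the process
converges in law to the silent state from every initial state. An \emph{avalanche} is the
process started from one active neuron. Its size $S$ is the number of firings, the seed
included. The mean $\langle S\rangle$ equals the expected active time summed over all
neurons, so it is nondecreasing in $b$.

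A \emph{profile} is a Lipschitz, nondecreasing and nonconstant function
$\psi:[0,1]\to\mathbb R$. We say that $f$ has profile $\psi$ and \emph{gain} $\beta\ge1$ if
\begin{equation}
\frac s8\le f(s)\,e^{-\beta\psi(s)}\le\beta s\qquad(0\le s\le1).
\label{eq:class}
\end{equation}
Then $f(0)=0$, and the silent state is absorbing.

The main example is the Wilson--Cowan sigmoid with threshold $s_*\in(0,1)$,
\begin{equation}
f(s)=\frac1{1+e^{-\beta(s-s_*)}}-\frac1{1+e^{\beta s_*}}
=\frac{1-e^{-\beta s}}{(1+e^{-\beta(s-s_*)})(1+e^{-\beta s_*})}.
\label{eq:sigmoid}
\end{equation}
The second form shows that Eq.~\eqref{eq:class} holds with $\psi(s)=\min\{s-s_*,0\}$.
Another example is $f(s)=s\,e^{\beta s^2-s}$, with $\psi(s)=s^2$. It is entire, and it has
$f'(0)>0$ and $f''(0)<0$.

\subsection{The main result}

\begin{theorem}[Discontinuous transition]\label{thm:main}
For every profile $\psi$ there is a constant $C$ with the following property. Suppose that
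\begin{equation}
p^{\sigma}\ge C\qquad\text{and}\qquad p^{N-2\sigma}\ge C.
\label{eq:assumption}
\end{equation}
Then there is $\beta_0=\beta_0(\psi,p,N,\sigma)$ such that, for every firing rate with
profile $\psi$ and gain $\beta\ge\beta_0$, there is $b_c\in(0,\infty)$ for which:
\begin{enumerate}
\item $\rho(b)=0$ for $b<b_c$;
\item $\rho(b)\ge1-C/\beta$ for $b\ge b_c$;
\item $\langle S\rangle\le2$ for $b\le b_c$;
\item $\big|\beta^{-1}\ln b_c+\int_0^1\psi(s)\,ds\big|\le Cp^{-\sigma}$.
\end{enumerate}
\end{theorem}

For any $0<\sigma<N/2$, condition~\eqref{eq:assumption} holds for all large $p$. It also
holds for $p=2$ if $\sigma$ and $N-2\sigma$ are large. Part 4 is an approximate Maxwell
rule: the average of $\ln(bf)$ over all inputs nearly vanishes, on the scale $\beta$, at
the transition. For the sigmoid it gives $\ln b_c\approx\beta s_*^2/2$. By contrast, the
uniform Wilson--Cowan equation $\dot a=-a+(1-a)\,bf(a)$ has a positive stationary solution
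for every fixed $b>s_*/(1-s_*)$ and large $\beta$.

\begin{remark}\label{rem:allp}
The proof uses only the numbers $M$ and $\theta$. For any prime $p$ and any
$0<\sigma<N/2$, one may therefore merge $L$ consecutive levels into one and take
$M=p^{LN}$ and $\theta=p^{-L\sigma}$, with $L$ large. Parts 1--3 then hold for a radial
kernel that lies between two constant multiples of $\norm{i-j}^{-N-\sigma}$.
\end{remark}

\section{Driven balls and regular levels}\label{sec:regular}

\paragraph*{Constants.}
Set
\begin{equation}
\Lambda=\frac{2\,\mathrm{Lip}(\psi)}{\psi(1)-\psi(0)}\ge2,\qquad
\kappa=\frac1{100\Lambda},\qquad \eps=\frac\kappa{10\Lambda},\qquad
\gamma=\frac{\kappa\eps}{16},\qquad \omega=M^{-1/2}.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\psi$ and may change
from line to line. By Eq.~\eqref{eq:assumption}, each ratio of consecutive terms in
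\begin{equation}
1\ll\theta^{-1}\ll\sqrt M\ll M\theta\ll M
\label{eq:scales}
\end{equation}
is as large as we wish in terms of $\psi$. The gain $\beta$ is chosen last, and is as large
as we wish in terms of $\psi$, $M$ and $\theta$.

\paragraph*{Driven balls.}
Give each neuron a Poisson process of decay marks of rate one, and a Poisson process of
firing marks $(t,v)$, $v>0$, of unit intensity. A decay mark makes the neuron quiescent. A
firing mark makes it active if $v<bf(s_i)$, with $s_i$ evaluated just before $t$.

A \emph{drive} is a predictable process with values in $[0,1]$, in any filtration for
which the marks are Poisson. A ball of level $0$ with drive $y$ is a neuron with input $y$.
A ball of level $k+1$ with drive $z$ and density $x$ consists of its $M$ children, each with
the drive
\begin{equation}
y=(1-\theta)\,x+\theta z.
\label{eq:drive}
\end{equation}
By Eq.~\eqref{eq:input}, every ball of the infinite network is a driven ball. Two copies of
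a ball with the same marks, ordered initial states and ordered drives remain ordered. This
comparison holds path by path, and we use it without further mention. Our estimates are
uniform over the stated initial states and drives, so they can be applied at stopping
times.

In a \emph{coupling} of two copies, each neuron reads either the same marks in both copies
or independent marks, according to a predictable rule. Each copy then sees Poisson marks
in the joint filtration.

\paragraph*{Low and high states.}
A neuron is \emph{low} if it is quiescent and \emph{high} if it is active. A ball of level
$k+1$ is low if at most $\eps M$ of its children are not low. It is high if at most
$\eps M$ of its children are not high. The sets $\Low$ and $\High$ of low and high states
are disjoint and do not depend on $b$. The first is decreasing and contains the empty
state $\mathbf0$. The second is increasing and contains the full state $\mathbf1$.

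A ball with constant drive $y>0$ is an irreducible finite Markov chain. Let $\pi_y$ be its
stationary law, and define the \emph{response}
\begin{equation}
F(y)=\ln\frac{\pi_y(\High)}{\pi_y(\Low)}\quad(\omega\le y\le1),\qquad
\Delta=F(1)-F(\omega).
\end{equation}
We extend $F$ by constants to $y<\omega$ and $y>1$. It is nondecreasing in $y$ and jointly
continuous in $(b,y)$. We write $F_k$ and $\Delta_k$ when the level matters. At level $0$,
Eq.~\eqref{eq:class} gives
\begin{equation}
F_0(y)=\ln\big(bf(y)\big)=\ln b+\beta\psi(y)+O(\ln\beta+\ln M)\qquad(\omega\le y\le1).
\label{eq:F0}
\end{equation}
Hence $\Delta_0$ does not depend on $b$, and
$\frac23\beta[\psi(1)-\psi(0)]\le\Delta_0\le C\beta$. Put $\tau_0=e^{-12\Delta_0}$. The
intervals $[j\tau_0,(j+1)\tau_0]$, $j\in\mathbb Z$, are called \emph{cells}.

\paragraph*{Switching probabilities.}
Fix times $0\le\tau^*\le\tau$. Under $\PP^{+,y}$ the drive is $1$ on $[0,\tau^*]$ and $y$
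afterwards. Under $\PP^{-,y}$ it is $0$ on $[0,\tau^*]$ and $y$ afterwards. Writing
$\eta(t)$ for the state at time $t$, define
\begin{equation}
\begin{aligned}
u^+(y)&=\max_{\eta\in\Low}\PP^{+,y}_\eta\big(\eta(\tau)\notin\Low\big), &\qquad
d^-(y)&=\PP^{+,y}_{\mathbf1}\big(\eta(\tau)\in\Low\big),\\
d^+(y)&=\max_{\eta\in\High}\PP^{-,y}_\eta\big(\eta(\tau)\notin\High\big), &
u^-(y)&=\PP^{-,y}_{\mathbf0}\big(\eta(\tau)\in\High\big).
\end{aligned}
\end{equation}
The functions $u^-\le u^+$ are nondecreasing, and $d^-\le d^+$ are nonincreasing. Under
$\pi_y$, leaving $\Low$ between times $0$ and $\tau$ is as likely as entering it, so
$\pi_y(\Low)u^+(y)\ge\pi_y(\High)d^-(y)$. Together with the same argument for $\High$,
this gives
\begin{equation}
\frac{u^-(y)}{d^+(y)}\le e^{F(y)}\le\frac{u^+(y)}{d^-(y)}\qquad(\omega\le y\le1).
\label{eq:flux}
\end{equation}

The \emph{envelope} of a low state is the process started from it with drive $1$. Its
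\emph{error} $X_I$ on a cell $I$ is the maximum of its density on $I$. The envelope of a
high state has drive $0$, and its error is the maximum on $I$ of one minus its density.

\begin{definition}\label{def:regular}
Level $k$ is \emph{regular} if $\Delta\ge2^k\Delta_0$ and there are multiples
$\tau^*\le\tau$ of $\tau_0$, with $\tau>0$ and $M^k\tau/\tau_0\le e^{4\Delta/\theta}$, for
which the following hold. Here $\delta=(2-2^{1-k})/\Delta_0$.
\begin{itemize}
\item[(R1)] \emph{Shape.} $F(0)\le-\kappa\Delta$, $F(1)\ge\kappa\Delta$, and
$F(y_2)-F(y_1)\le\Lambda\Delta(y_2-y_1+\eps)$ for $y_1\le y_2$.
\item[(R2)] \emph{Rare switching.} $u^+,d^+\le e^{-10\Delta}$, $d^-\ge e^{-14\Delta}$, and
$u^-(y)\ge e^{-14\Delta}y^{\Delta/\ln M}$.
\item[(R3)] \emph{Matching.} $u^+(y)\le2u^-(y+\omega)$ and $d^+(y+\omega)\le2d^-(y)$ for
$0\le y\le1-\omega$.
\item[(R4)] \emph{Decision.} For every initial state and every drive,
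$\PP(\eta(\tau)\notin\Low\cup\High)\le e^{-10\Delta}$.
\item[(R5)] \emph{Density.} The envelope of each low or high state has an exceptional event
$\Bad$, determined by its marks, such that $\PP(\Bad)\le e^{-9\Delta}$ and
$\EE[e^{\gamma\Delta(X_I-\delta)/\theta};\Bad^c]\le1$ for every cell
$I\subset[\tau^*,2\tau]$.
\item[(R6)] \emph{Ordering.} Two copies with $\eta(0)\in\Low$ and
$\tilde\eta(0)\in\High$ have a coupling such that, for all drives $y$ and $\tilde y$,
\[
\PP\big(y\le\tilde y\text{ on }[0,\tau]\text{ and }\eta(\tau)\not\le\tilde\eta(\tau)\big)\le\tfrac12 .
\]
\end{itemize}
\end{definition}

A low state may have a large density, because the exceptions allowed at successive levels
add up. The initial period $[0,\tau^*]$ gives these exceptions time to disappear. From (R1)
we have $|F|\le\Delta$ and
\begin{equation}
F(y)\le-\kappa\Delta/2\quad(y\le4\eps),\qquad F(y)\ge\kappa\Delta/2\quad(y\ge1-4\eps).
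\label{eq:ends}
\end{equation}

\begin{lemma}[Single neurons]\label{lem:base}
If $2\kappa\le F_0(1)/\Delta_0\le1-2\kappa$, then level $0$ is regular.
\end{lemma}
\begin{proof}
Take $\tau^*=0$ and $\tau=\tau_0$. Property (R1) follows from Eq.~\eqref{eq:F0} and the
choice of $\Lambda$. By Eq.~\eqref{eq:class} and $|F_0|\le\Delta_0$,
\[
y\,e^{-3\Delta_0/2}\le bf(y)\le e^{\Delta_0}\qquad(0\le y\le1).
\]
Therefore $u^+(y)=u^-(y)$ lies between $\tau_0bf(y)/2$ and $\tau_0bf(y)$, and
$d^+(y)=d^-(y)$ lies between $\tau_0/2$ and $\tau_0$. This gives (R2) and (R3). Property
(R4) is trivial. In (R5), let $\Bad$ be the event that the envelope changes state before
time $2\tau_0$. In (R6), use the same marks.
\end{proof}

\section{The renormalization step}\label{sec:RG}

In this section level $k$ is regular, and we study a ball of level $k+1$, the
\emph{parent}. Unprimed symbols refer to its children, and primed symbols to the parent.
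Let $F_+$ and $F_-$ be the positive and negative parts of $F$. For $z\in[0,1]$ define the
barriers
\begin{equation}
\Aup(z)=\frac M{1-\theta}\int_{\theta z}^{\theta z+1-\theta}F_-(y)\,dy,\qquad
\Adn(z)=\frac M{1-\theta}\int_{\theta z}^{\theta z+1-\theta}F_+(y)\,dy,
\end{equation}
and put
\begin{equation}
G(z)=\Adn(z)-\Aup(z),\qquad \Gamma=G(1)-G(0).
\label{eq:G}
\end{equation}
The function $\Aup$ is nonincreasing and $\Adn$ is nondecreasing. By Eq.~\eqref{eq:ends},
both lie between $16\gamma M\Delta$ and $M\Delta$. By (R1),
\begin{equation}
0.99\,M\theta\Delta\le\frac{dG}{dz}
=\frac{M\theta}{1-\theta}\big[F(\theta z+1-\theta)-F(\theta z)\big]\le1.01\,M\theta\Delta .
\label{eq:slope}
\end{equation}

We write $\err$ for $C\sqrt M\Delta$, and we call a probability \emph{negligible} if it is
at most $e^{-cM\Delta}$. By Eq.~\eqref{eq:scales}, $\err\ll\Gamma\ll M\Delta$. Since
$\Delta\ge\Delta_0$, any quantity that depends only on $\psi$, $M$ and $\theta$ is small
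compared with $\Delta$.

\begin{proposition}[Renormalization]\label{prop:step}
Suppose that level $k$ is regular and that $2\kappa\le G(1)/\Gamma\le1-2\kappa$. Then level
$k+1$ is regular, and $|F_{k+1}-G|\le\err$ on $[0,1]$.
\end{proposition}

The four lemmas below need only the regularity of level $k$.

\subsection{Counting the children}

The intervals $[j\tau,(j+1)\tau]$ are called \emph{slots}. Let $n_j$ be the number of
children that are not low at time $j\tau$.

\begin{lemma}[One slot]\label{lem:slot}
Fix the state at time $0$, and let $n=n_0$. Run the envelopes of the low children with
their own marks, and let $Y_I$ be the sum of their errors on the cell $I$.
\begin{enumerate}
\item For every cell $I\subset[\tau^*,2\tau]$ we have
$\EE\,e^{2\gamma\Delta(Y_I-M\delta)}\le3/2$. The probability that $Y_I>\theta\omega M/2$ for
some such cell is at most $e^{-50\Delta}$.
\item $n_1-n$ is dominated by a binomial variable with parameters $M$ and $e^{-10\Delta}$.
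\item Suppose that the drive of the parent is at most $z$. Put
\[
y_n=\theta z+(1-\theta)\frac nM,\quad \bar y_n=\min\{y_n+\omega,1\},\quad
a_n=2Mu^+(\bar y_n),\quad q_n=\tfrac14d^-(\bar y_n).
\]
Then $\PP(n_1>n)\le a_n$. If $n\ge1$, then $\PP(n_1<n)\ge q_n\ge e^{-15\Delta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The envelopes are independent and dominate the corresponding children. Part 2 follows
from $u^+(1)\le e^{-10\Delta}$. By (R5) and Jensen's inequality, each envelope satisfies
$\EE\,e^{2\gamma\Delta(X_I-\delta)}\le1+e^{-8\Delta}$, which gives the first claim of part 1.

For the second claim put $m=\theta\omega M=\theta\sqrt M$. This number is large, and
$M\delta\le m/8$. Suppose that $Y_I>m/2$ and that fewer than $m/8$ exceptional events
occur. Then the sum of $X_I-\delta$ over the other envelopes is at least $m/4$. There are at
most $2e^{4\Delta/\theta}$ cells, so the probability is at most
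\[
2^Me^{-9m\Delta/8}+2e^{4\Delta/\theta}\,2^Me^{-\gamma m\Delta/(4\theta)}\le e^{-50\Delta}.
\]

Outside this event the density of the parent is at most $n/M+\omega$ on $[\tau^*,\tau]$.
Each child is then dominated by its copy run under $\PP^{+,\bar y_n}$, and these copies are
independent. Hence $\PP(n_1>n)\le Mu^+(\bar y_n)+e^{-50\Delta}$. The count decreases if the
copy of one given child that is not low ends low, and the copies of all low children end
low. Hence $\PP(n_1<n)\ge d^-(\bar y_n)/2-e^{-50\Delta}$. Property (R2) absorbs the terms
$e^{-50\Delta}$, since $u^+(\bar y_n)\ge u^-(\omega)\ge e^{-15\Delta}$.
\end{proof}

The sequence $a_n$ is nondecreasing and $q_n$ is nonincreasing. Put $r_n=a_n/q_n$. By
Eq.~\eqref{eq:flux}, (R2) and (R3),
\begin{equation}
e^{F(y_n)}\le r_n\le e^{5\Delta},\qquad
r_n\le32M\,e^{F(y_n+2\omega)}\quad\text{if }y_n\le1-2\omega .
\label{eq:ratio}
\end{equation}
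Set
\begin{equation}
J_0=\lceil e^{20\Delta}\rceil,\qquad J_1=\lceil e^{\gamma M\Delta}\rceil .
\end{equation}
A \emph{long excursion} is a run of $J_0$ consecutive indices $j$ with $n_j>0$.

\begin{lemma}[Wells and barriers]\label{lem:count}\leavevmode
\begin{enumerate}
\item If the parent starts low, then $\EE\,e^{2\gamma\Delta n_j}\le2$ for every drive and
for $J_0\le j\le J_1$. In particular, the probability that it is not low at time $j\tau$
is negligible.
\item For each $z$ there is a nondecreasing function $\phi$ on $\{0,\dots,M\}$, with
$\phi(0)=1$ and $\phi(M)\ge e^{\Aup(z)-\err}$. Its successive ratios $\phi(n+1)/\phi(n)$ are
at most $e^\Delta$, and at least $e^{\kappa\Delta/4}$ for $n<2\eps M$. If the drive is at
most $z$, then $\phi(n_j)-j$ is a supermartingale and
\[
\PP\big(\text{a long excursion occurs in }\{0,\dots,J\}\big)\le\frac{\phi(n_0)+2J}{\phi(M)}.
\]
\item If the drive is at most $z$, then $n_j$ reaches $0$ within $MJ_0$ slots with
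probability at least
\[
\prod_{n=1}^{n_0}\frac1{2(1+r_n)}\ge e^{-\Adn(z)-\err}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\paragraph*{The mirror statements.}
We also need both lemmas for the number of children that are not high, with a drive that
is at least $z$. Here $y_n=\theta z+(1-\theta)(1-n/M)$. For $y_n\ge3\omega$, the proof of
Lemma~\ref{lem:slot} applies with $a_n=2Md^+(y_n-\omega)$ and $q_n=u^-(y_n-\omega)/4$, and
\begin{equation}
e^{-F(y_n)}\le r_n\le32M\,e^{-F(y_n-2\omega)}.
\label{eq:mirror}
\end{equation}
There are at most $4\sqrt M$ other values of $n$. For these we use only that the children
have drive at least $\theta z$. The count then decreases in one slot with probability at
least
\begin{equation}
\tfrac12u^-(\theta z)\ge e^{-16\Delta}z^{\Delta/\ln M}.
\label{eq:foot}
\end{equation}
Lemma~\ref{lem:count} holds with low and high, and $\Aup$ and $\Adn$, exchanged. The only
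change is in part 3, where Eq.~\eqref{eq:foot} replaces the factors with $y_n<3\omega$. The
final bound there becomes $e^{-\Aup(z)-\err}z^{4\sqrt M\Delta/\ln M}$.

\begin{lemma}[Decision]\label{lem:decision}
For every initial state and every drive, the probability that the parent is neither low
nor high at time $J_1\tau$ is negligible.
\end{lemma}
\begin{proof}
Choose $y^*\in[4\eps,1-4\eps]$ with $F(y^*)=0$. By (R4), after one slot every child is low
or high, with probability at least $1/2$.

Suppose that at most $y^*M$ children are then high, and apply Lemma~\ref{lem:count}(3) with
$z=1$. By Eq.~\eqref{eq:ratio}, all but $2\theta M$ of the factors in the product have
$r_n\le32M$, and the others have $r_n\le e^{5\Delta}$. So the parent becomes low within
$MJ_0$ slots with probability at least $e^{-C\theta M\Delta}$. If more than $y^*M$ children
are high, use the mirror statement with $z=0$. The values of $n$ with $y_n<3\omega$ do not
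enter, and the parent becomes high with the same lower bound.

The first $J_1/2$ slots contain at least $J_1/(4MJ_0)$ such trials. The probability that
all of them fail is negligible, since $C\theta\ll\gamma$. At the first success apply
Lemma~\ref{lem:count}(1) or its mirror.
\end{proof}

\subsection{Loss of memory}

\paragraph*{Physical picture.}
Consider two copies of the parent in the high phase, the second with a drive larger by
$\omega$. For the children, this advantage is worth $\theta\sqrt M$ active siblings. It
exceeds the fluctuations of the density for much longer than a child needs to switch.
Sooner or later a given child is low in the first copy and high in the second. By (R6) it
can then be put in exact order, and the advantage keeps it in order while the other
children wait for their turn.

\begin{lemma}[Loss of memory]\label{lem:memory}
Consider two copies $\eta$ and $\tilde\eta$ of the parent, with drives $z$ and $\tilde z$,
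in one of the following cases:
\begin{itemize}
\item[(a)] $\eta(0)$ is low and $g=\omega$;
\item[(b)] $\tilde\eta(0)$ is high and $g=\omega$;
\item[(c)] $\eta(0)$ is low, $\tilde\eta(0)$ is high and $g=0$.
\end{itemize}
There is a coupling for which the event
\[
\big\{\tilde z\ge z+g\text{ on }[0,J_1\tau]\big\}\cap\big\{\eta(J_1\tau)\not\le\tilde\eta(J_1\tau)\big\}
\]
has negligible probability.
\end{lemma}
\begin{proof}
At the start of each slot, compare the two versions of each child. If they are ordered,
use the same marks. If they are not ordered, but the first is low and the second is high,
use the coupling of (R6). Otherwise use independent marks.

Call a slot \emph{favorable} if the drives of the children satisfy
$\tilde y\ge\max\{y,\theta\omega\}$ throughout it. An ordered child stays ordered during a
favorable slot. Fix a child and two consecutive slots. Conditionally on the past, the
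probability that one of the slots is unfavorable, or that the child is ordered at the end,
is at least
\begin{equation}
\tfrac12\,d^-(1)\,u^-(\theta\omega)\ge e^{-30\Delta}.
\label{eq:trial}
\end{equation}This is clear if the first slot is of one of the first two kinds. In the third, compare
the first version with a copy started from $\mathbf1$ under $\PP^{+,1}$. Compare the second
with a copy started from $\mathbf0$ under $\PP^{-,\theta\omega}$. These copies are
independent, and they end low and high with probability $d^-(1)u^-(\theta\omega)$. Then
apply (R6) in the second slot. The inequality in Eq.~\eqref{eq:trial} follows from (R2) and
$\theta\omega\ge1/M$.

Now consider a \emph{round} of $4J_0^2$ slots. Let $x$ and $\tilde x$ be the densities of
the two parents. Suppose that $\eta$ starts the round low. By Lemma~\ref{lem:count}(1), for
$J_0\le j\le J_1$,
\[
\PP(n_j>\theta\omega M/2)\le2e^{-\gamma\theta\sqrt M\Delta}\le e^{-50\Delta}.
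\]
On a cell $I\subset[(j+1)\tau,(j+2)\tau]$ we have $Mx\le n_j+Y_I$, with the envelopes
started at time $j\tau$. By Lemma~\ref{lem:slot}(1) and a union bound over slots,
$x\le\theta\omega$ throughout the second half of the round, with probability at least
$7/8$. In the same way, if $\tilde\eta$ starts the round high, then
$\tilde x\ge1-\theta\omega$ throughout the second half, with probability at least $7/8$.

In each of the three cases, these bounds and $\tilde z\ge z+g$ make every slot of the
second half favorable, by Eq.~\eqref{eq:drive}. By Eq.~\eqref{eq:trial}, the probability
that all these slots are favorable and some child ends unordered is at most
$M(1-e^{-30\Delta})^{J_0^2}\le1/4$. So, with probability at least $1/2$, either
$\tilde z\ge z+g$ fails during the round or the parents are ordered at its end.

By Lemma~\ref{lem:count}(1) and its mirror, the hypothesis (a), (b) or (c) holds again at
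the end of the round, except with negligible probability. Run $\lceil M\Delta\rceil$
rounds, which fit into $J_1$ slots. Once the parents are ordered they use the same marks,
and they stay ordered as long as $z\le\tilde z$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

By hypothesis $G$ has a zero $z_0$. Put $E=\Aup(z_0)=\Adn(z_0)$. The barriers are monotone
and their total variations add up to $\Gamma$, so both stay within $\Gamma$ of $E$. Choose
\begin{equation}
J=\lceil e^{E-12\Gamma}\rceil,\qquad \tau'=J\tau,\qquad (\tau^*)'=3J_0\tau .
\end{equation}
Then $J\ge4J_1$. The numbers $Je^{-\Aup(z)}$ and $Je^{-\Adn(z)}$ lie between
$e^{-13\Gamma}$ and $2e^{-11\Gamma}$, so they dominate every negligible probability.

\paragraph*{Switching probabilities.}
Let the parent start low, with drive at most $z$. Then $\phi(n_0)/\phi(M)$ is negligible,
and Lemma~\ref{lem:count}(2) gives
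\begin{equation}
\PP\big(\text{a long excursion occurs in }\{0,\dots,2J\}\big)\le Je^{-\Aup(z)+\err}.
\label{eq:long}
\end{equation}
Let $2J_0\le j\le2J$. In the absence of long excursions, the count vanishes at some index
in $[j-2J_0,j-J_0]$. Apply Lemma~\ref{lem:count}(1) at the first such index. We obtain
\begin{equation}
\PP(\text{the parent is not low at time }j\tau)\le Je^{-\Aup(z)+\err}.
\label{eq:stay}
\end{equation}
After the initial period with drive $1$, the parent is still low except with negligible
probability. Hence $(u^+)'(z)\le Je^{-\Aup(z)+\err}$.

Next start the parent from $\mathbf1$. Between the indices $3J_0$ and $J/2$ there are at
least $J/(3MJ_0)$ successive trials of Lemma~\ref{lem:count}(3). One of them succeeds with
probability at least $Je^{-\Adn(z)-\err}$. After the first success, Eq.~\eqref{eq:stay}
shows that the parent is low at time $\tau'$ with probability at least $1/2$. With the
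mirror argument, we have
\begin{equation}
\begin{gathered}
Je^{-\Aup(z)-\err}\,z^{4\sqrt M\Delta/\ln M}\le(u^-)'(z)\le(u^+)'(z)\le Je^{-\Aup(z)+\err},\\
Je^{-\Adn(z)-\err}\le(d^-)'(z)\le(d^+)'(z)\le Je^{-\Adn(z)+\err}.
\end{gathered}
\label{eq:rates}
\end{equation}

\paragraph*{Properties (R1) and (R2).}
For $z\ge\omega$, the power of $z$ in Eq.~\eqref{eq:rates} is absorbed into $\err$.
Equation~\eqref{eq:flux} for the parent then gives $|F_{k+1}-G|\le\err$ on $[\omega,1]$. By
Eq.~\eqref{eq:slope}, the bound extends to $[0,\omega]$. In particular
$|\Delta'-\Gamma|\le\err$, and
\begin{equation}
0.9\,M\theta\Delta\le\Delta'\le1.1\,M\theta\Delta .
\label{eq:growth}
\end{equation}
Property (R1) for the parent follows from Eq.~\eqref{eq:slope} and the hypothesis on
$G(1)/\Gamma$. Property (R2) follows from Eq.~\eqref{eq:rates} and
$4\sqrt M\Delta\le\Delta'$. Moreover $\Delta'\ge2\Delta$, and
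\[
M^{k+1}\tau'/\tau_0\le M\,e^{M\Delta}e^{4\Delta/\theta}\le e^{4\Delta'/\theta}.
\]

\paragraph*{Properties (R4) and (R6).}
Lemma~\ref{lem:decision}, applied to the last $J_1$ slots, gives (R4) with a negligible
probability. Case (c) of Lemma~\ref{lem:memory}, followed by the use of the same marks,
gives (R6).

\paragraph*{Property (R3).}
Run one copy from a low state under $\PP^{+,y}$, and a second copy from $\mathbf0$ under
$\PP^{-,y+\omega}$. Outside an event of negligible probability, three things hold. The
first copy is low at time $(\tau^*)'$. The coupling of Lemma~\ref{lem:memory}(a), started
at that time, puts it below the second copy before time $\tau'$. Finally, it is low or high
at time $\tau'$. Thus, if the first copy does not end low, the second ends high. Therefore
\[
(u^+)'(y)\le(u^-)'(y+\omega)+e^{-cM\Delta}\le2\,(u^-)'(y+\omega).
\]
For the other inequality, run the first copy from $\mathbf1$ under $\PP^{+,y}$ and the
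second from a high state under $\PP^{-,y+\omega}$. Use case (b) of the lemma. If the second
copy does not end high, then it ends low, and so does the first.

\paragraph*{Property (R5).}
For the envelope of a low parent, let $\Bad'$ be the event in Eq.~\eqref{eq:long} with
$z=1$. Its probability is at most $e^{-9\Delta'}$. A cell $I\subset[(\tau^*)',2\tau']$ lies
in $[(j+1)\tau,(j+2)\tau]$ for some $j\ge2J_0$, and $MX'_I\le n_j+Y_I$. Outside $\Bad'$ the
count vanishes in $[j-2J_0,j-J_0]$. Lemma~\ref{lem:count}(1) at the first such index and
Lemma~\ref{lem:slot}(1) at index $j$ give
\[
\EE\big[e^{2\gamma M\Delta(X'_I-\delta)};(\Bad')^c\big]\le3 .
\]
Since $\delta'-\delta\ge1/\Delta$, replacing $\delta$ by $\delta'$ makes this at most
$3e^{-2\gamma M}\le1$. By Eq.~\eqref{eq:growth} and Jensen's inequality, the coefficient
$2\gamma M\Delta$ may be lowered to $\gamma\Delta'/\theta$. The high case is the mirror
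image. This completes the proof. \qed

\section{The transition point and the active phase}\label{sec:active}

Write $G_{k+1}$ and $\Gamma_{k+1}$ for the quantities~\eqref{eq:G} built from $F_k$. They
are continuous in $b$.

\begin{lemma}[Nested intervals]\label{lem:nested}
There are compact intervals $[b_0^-,b_0^+]\supset[b_1^-,b_1^+]\supset\cdots$ in
$(0,\infty)$ with the following properties. On $[b_k^-,b_k^+]$ the levels $0,\dots,k$ are
regular, and Proposition~\ref{prop:step} applies to the levels $0,\dots,k-1$. At $b=b_k^-$,
\begin{equation}
G_{k+1}(1)\le-\kappa M\Delta_k .
\label{eq:left}
\end{equation}
\end{lemma}
\begin{proof}
We arrange in addition that $F_k(1)\le3\kappa\Delta_k$ at $b_k^-$, and that
$F_k(0)\ge-3\kappa\Delta_k$ at $b_k^+$. For $k=0$, take the interval of
Lemma~\ref{lem:base}.

Suppose that the $k$th interval has been chosen. By (R1), $F_k(y)\le F_k(1)-\Delta_k/2$ for
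$y\le1/(4\Lambda)$. Hence, at $b_k^-$,
\[
\int_\theta^1F_k(y)\,dy\le3\kappa\Delta_k-\frac{\Delta_k}2\Big(\frac1{4\Lambda}-\theta\Big)
\le-\kappa\Delta_k,
\]
which gives Eq.~\eqref{eq:left}. In the same way $G_{k+1}(0)>0$ at $b_k^+$. So the
continuous function $G_{k+1}(1)/\Gamma_{k+1}$ is negative at $b_k^-$ and larger than $1$ at
$b_k^+$. Let $b_{k+1}^+$ be the first point where it equals $1-2\kappa$. Let $b_{k+1}^-$ be
the last earlier point where it equals $2\kappa$. Proposition~\ref{prop:step} applies
between these points, and its bound on $F_{k+1}-G_{k+1}$ gives the two additional
conditions.
\end{proof}

Define $b_c=\lim_kb_k^-$. At $b_c$ every level is regular.

\begin{proof}[Proof of parts 2 and 4 of Theorem~\ref{thm:main}]
Take $b=b_c$ and start with all neurons active. A ball of level $k$ dominates the envelope
of its full state. Let $\tau_k$ be the time $\tau$ of that level. By (R5) and
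$v\le e^v$, the mean density of the envelope at time $\tau_k$ is at least
\[
1-\frac2{\Delta_0}-\frac\theta{\gamma\Delta_k}-e^{-9\Delta_k}.
\]
Both $\tau_k$ and $\Delta_k$ tend to infinity. Hence
$\rho(b_c)\ge1-2/\Delta_0\ge1-C/\beta$, and part 2 follows by monotonicity.

At $b_c$ the function $G_1$ has a zero. So the integral of $F_0$ vanishes over a
subinterval of $[0,1]$ of length $1-\theta$. Since $|F_0|\le C\beta$, we have
$|\int_0^1F_0|\le C\theta\beta$. Part 4 follows from Eq.~\eqref{eq:F0} and
$\omega\le\theta$.
\end{proof}

\section{The silent phase and its avalanches}\label{sec:silent}

The estimates so far show that the low phase has a small density. To show that the density
is zero, we need bounds that are linear in it. They come from a simple observation: a ball
cannot begin to switch unless one of its neurons has fired.

\begin{proposition}[Linear bound]\label{prop:linear}
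Let $b=b_k^-$ and $K>k$. Consider a ball of level $K$ with constant drive $z>0$, in its
stationary law $\pi$. Let $\bar\rho$ be its mean density, and put $h=\theta^Kz$. Then
\begin{equation}
\bar\rho\le2\,bf(h)+\tfrac12\,h\,\pi(\eta\ne\mathbf0).
\label{eq:linear}
\end{equation}
\end{proposition}
\begin{proof}
Call a ball \emph{loud} when its density exceeds $\eps$. The children of a ball that is not
loud have drive at most $2\eps$. For $1\le l\le k+1$, let $g_l$ be the probability that a
given ball of level $l$ is loud at some time in a given cell. Put $g_{k+2}=0$. In this
proof, $\Delta_{k+1}$ stands for $M\theta\Delta_k$. We first show that
\begin{equation}
g_l\le e^{-\kappa\Delta_l/4}\,\bar\rho+e^{3M\Delta_{l-1}}g_{l+1}\qquad(1\le l\le k+1).
\label{eq:recursion}
\end{equation}

\emph{Step 1: the start of the excursion.} Fix a ball $B$ of level $l$. Use the notation of
Sec.~\ref{sec:RG} with $B$ as the parent, so that $\Delta=\Delta_{l-1}$. By stationarity we
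may take the cell $I=[\tau,\tau+\tau_0]$. Let $-i\le0$ be the last index not exceeding $0$
at which the count vanishes. It exists almost surely.

If $B$ is loud in $I$, then it is nonempty at some time in $[-i\tau,(2-i)\tau]$. For
$i\ge1$ this happens by time $(1-i)\tau$, because empty children are low. In stationarity
each neuron fires at mean rate $\bar\rho$. So, for each fixed $i$, the probability that $B$
is nonempty at some time in $[-i\tau,(2-i)\tau]$ is at most
\begin{equation}
M^l(1+2\tau)\bar\rho\le e^{\err}\bar\rho .
\label{eq:nonempty}
\end{equation}

Fix $i$, and condition on the history up to the first such time $\zeta$, on the event
$n_{-i}=0$. From then on, all children but at most one are dominated by independent
envelopes started from low states at time $-i\tau$. This is immediate if $\zeta=-i\tau$.
Otherwise $M-1$ children are empty at time $\zeta$. Their envelopes may be started from
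$\mathbf0$ and run with fresh marks until $\zeta$, and with the true marks afterwards. For
$i\ge1$ it follows that $n_{1-i}-1$ is conditionally dominated by the binomial variable of
Lemma~\ref{lem:slot}(2). Thus the conditional mean of $\phi(n_{1-i})$ is at most
$2e^\Delta$.

\emph{Step 2: short excursions.} If $i=0$, loudness requires a sum of errors of at least
$\eps M-1$. This has negligible conditional probability, by Lemma~\ref{lem:slot}(1). If
$1\le i\le J_0$, loudness requires $n_0\ge\eps M/2$ or $Y_I\ge\eps M/2$. Both have
negligible conditional probability, by Lemma~\ref{lem:count}(2) with $z=1$ and
Lemma~\ref{lem:slot}(1). By Eq.~\eqref{eq:nonempty}, the values $i\le J_0$ contribute at
most $e^{-cM\Delta}\bar\rho$ to $g_l$.

\emph{Step 3: long excursions.} Let $i>J_0$ and $z'\in[0,1]$. Consider the event that the
count is positive at the indices $1-i,\dots,0$, and that the drive of $B$ is at most $z'$
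between them. We estimate it by truncating the drive at $z'$. By parts 2 and 3 of
Lemma~\ref{lem:count}, its conditional probability is at most
\begin{equation}
e^{-\Aup(z')+\err}\big(1-e^{-\Adn(z')-\err}\big)^{\lfloor(i-J_0)/(MJ_0)\rfloor}.
\label{eq:tail}
\end{equation}
The sum of these bounds over $i$ is at most $e^{G_l(z')+\err}$. For $l=k+1$, take $z'=1$
and use Eqs.~\eqref{eq:left} and~\eqref{eq:nonempty}. This proves
Eq.~\eqref{eq:recursion} in that case.

Now let $l\le k$. For $i>e^{2M\Delta}$, take $z'=1$. Since $\Adn\le M\Delta$, the sum of
Eq.~\eqref{eq:tail} over these $i$ is negligible. The remaining excursions lie in a window
of at most $e^{3M\Delta}$ cells. The ball of level $l+1$ containing $B$ is loud somewhere in
this window with probability at most $e^{3M\Delta}g_{l+1}$. If it is not, we may take
$z'=2\eps$. By Proposition~\ref{prop:step} and Eq.~\eqref{eq:ends},
$G_l(2\eps)\le-\kappa\Delta_l/2+\err$. Multiplying by Eq.~\eqref{eq:nonempty} proves
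Eq.~\eqref{eq:recursion}.

\emph{Step 4: summation.} By Eq.~\eqref{eq:growth},
\[
3M\sum_{j\le l-2}\Delta_j\le\frac{C\Delta_l}{M\theta^2}\le\frac{\kappa\Delta_l}{20}.
\]
Iterating Eq.~\eqref{eq:recursion} therefore gives
\begin{equation}
g_1\le\bar\rho\sum_{l=1}^{k+1}e^{-\kappa\Delta_l/5}\le\tfrac14e^{-\Delta_0}\bar\rho .
\label{eq:g1}
\end{equation}

\emph{Step 5: a single neuron.} The input $s$ of a neuron is $h$ plus a contribution from
the ball of level $K$, whose mean is at most $\bar\rho$. When that ball is empty, the
firing rate is $bf(h)$. The firing rate is always at most $e^{\Delta_0}$. When the ball of
level $1$ containing the neuron is not loud, we have $s\le2\eps$. In that case
Eqs.~\eqref{eq:class} and~\eqref{eq:ends} give
\[
bf(s)\le\frac{4\beta}\eps\,e^{F_0(2\eps)}\,s\le\frac s4 .
\]
The mean rate at which the neuron fires is $\bar\rho$. Hence
\[
\bar\rho\le bf(h)+\tfrac14\big[\bar\rho+h\,\pi(\eta\ne\mathbf0)\big]+e^{\Delta_0}g_1 ,
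\]
and Eq.~\eqref{eq:g1} gives Eq.~\eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of parts 1 and 3 of Theorem~\ref{thm:main}]
Each ball of the infinite network is dominated by a ball with drive $1$. Taking $z=1$ in
Eq.~\eqref{eq:linear} and letting $K\to\infty$ gives $\rho(b_k^-)=0$. Since
$b_k^-\uparrow b_c$, part 1 follows.

Let $\chi_K(b)$ be the mean total active time in a ball of level $K$ with drive $0$, started
from one active neuron. It is nondecreasing in $K$ and continuous in $b$. Take $b=b_k^-$,
$K>k$ and $z>0$. The ball leaves the empty state at rate $M^Kbf(h)$. Each of the resulting
excursions has mean total active time at least $\chi_K$. Therefore
\[
\bar\rho\ge\pi(\mathbf0)\,bf(h)\,\chi_K .
\]
Let $z\to0$. By Eq.~\eqref{eq:linear}, $\pi(\eta\ne\mathbf0)\le M^K\bar\rho\to0$. By
Eq.~\eqref{eq:class}, $h/f(h)$ stays bounded. Dividing Eq.~\eqref{eq:linear} by $bf(h)$
gives $\chi_K(b_k^-)\le2$. By monotonicity this holds for every $K$, and by continuity
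$\chi_K(b_c)\le2$.

An avalanche has finitely many firings in any bounded time interval, since $f(s)$ is at
most a constant times $s$. As $f$ is continuous, the processes in the balls of level $K$
increase to the avalanche of the infinite network. Thus
$\langle S\rangle=\lim_K\chi_K\le2$ at $b_c$, and also for smaller $b$.
\end{proof}

\section{Discussion and open problems}\label{sec:discussion}

\paragraph*{Relation to the critical theory.}
The Ginzburg criterion of Ref.~\cite{ZG} measures the small fluctuations around the silent
state. In the networks of Theorem~\ref{thm:main} that state is far from critical at the
transition, as part 3 shows. The transition is decided by rare switching of whole balls,
which depends on $f$ at all inputs. The theorem does not bear on globally concave firing
rates, such as the one simulated in Ref.~\cite{ZG}.

\paragraph*{The range of $\sigma$.}
The resolution $\omega$ has to meet two demands. It must be smaller than $\theta$, the
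share of a child's drive that comes from outside its parent. It must also be larger than
$1/(M\theta)$, so that the advantage in Lemma~\ref{lem:memory} is worth many children. Both
are possible when $M\theta^2$ is large, and this is the origin of the condition
$\sigma<N/2$. The same condition enters the summation in Proposition~\ref{prop:linear}. The
growth factor $M\theta$ in Eq.~\eqref{eq:growth}, however, exceeds one for all $\sigma<N$.
We therefore expect discontinuous transitions to be possible throughout the small-world
range $\sigma<N$ of Ref.~\cite{ZG}, and not for $\sigma>N$. (Heuristic.)

\paragraph*{Questions left open.}
\begin{enumerate}
\item The order of the transition for $\sigma\ge N/2$.
\item The exact power-law kernel when condition~\eqref{eq:assumption} fails, for example
for $p=2$ and $N=1$; compare Remark~\ref{rem:allp}.
\item Whether a single spike starts an infinite avalanche with positive probability for
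every $b>b_c$. We have not excluded an interval of coexistence above $b_c$.
\item The effective spike model with unbounded spike counts. Our proof uses the bound
$\eta_i\le1$ and the existence of a full state.
\item Quenched disorder~\cite{VillaMartin}. Our proof uses that all the balls of a level
have the same response.
\end{enumerate}

\appendix*
\section{Proof of Lemma~\ref{lem:count}}

All the bounds of Lemma~\ref{lem:slot} hold conditionally on the past. By its part 2, jumps
of the count by two or more satisfy
\begin{equation}
\sum_{i\ge2}e^{i\Delta}\,\PP(n_{j+1}-n_j=i\mid\text{past})\le2M^2e^{-18\Delta}\le e^{-17\Delta}.
\label{eq:multi}
\end{equation}
Put $n^\circ=\lceil2\eps M\rceil$. By Eqs.~\eqref{eq:ends} and~\eqref{eq:ratio}, for every
$z$,
\begin{equation}
r_n\le e^{-\kappa\Delta/3}\qquad(n\le n^\circ).
\label{eq:well}
\end{equation}

\paragraph*{Part 1.}
Take $z=1$, and put $a=a_{n^\circ}$, $q=q_{n^\circ}$ and $\mu=\kappa\Delta/4$. Let
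$W_j=e^{\mu n_j}-1$, and let $\varsigma$ be the first index with $n_j\ge n^\circ$. Before
$\varsigma$, the count increases with probability at most $a$. If it is positive, it
decreases with probability at least $q$. By Eqs.~\eqref{eq:multi} and~\eqref{eq:well},
upward jumps add at most
\[
e^{\mu n_j}\big(ae^\mu+e^{-17\Delta}\big)\le e^{\mu n_j}q/100
\]
to the conditional mean of $W_{j+1}$. If $n_j\ge1$, downward jumps subtract at least
$e^{\mu n_j}q/2$. Hence
\[
\EE[W_{j+1}\mid\text{past}]\le(1-q/4)W_j+q/100\qquad\text{on }\{j<\varsigma\}.
\]
Since $n_0\le\eps M$, it follows that
\[
\EE[W_j;\varsigma\ge j]\le(1-q/4)^je^{\mu\eps M}+1/25 .
\]
The right-hand side is at most $1/2$ for $j\ge J_0$. For every $j$, Markov's inequality
gives $\PP(\varsigma=j)\le2e^{-\mu\eps M}=2e^{-4\gamma M\Delta}$. As
$2\gamma\Delta\le\mu$, for $J_0\le j\le J_1$ we obtain
\[
\EE\,e^{2\gamma\Delta n_j}\le\tfrac32+2J_1e^{-4\gamma M\Delta}e^{2\gamma M\Delta}\le2 .
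\]

\paragraph*{Part 2.}
Let $n^*$ be the first $n$ with $r_n>1/8$. It exists by Eqs.~\eqref{eq:ends}
and~\eqref{eq:ratio}, and $n^*>n^\circ$ by Eq.~\eqref{eq:well}. Define
\[
\phi(n)=\prod_{0\le i<\min\{n,n^*\}}\frac1{4r_i}.
\]
Its ratios below $n^*$ lie between $2$ and $e^\Delta$. They are at least
$e^{\kappa\Delta/4}$ for $n<2\eps M$, by Eq.~\eqref{eq:well}. Moreover, by
Eq.~\eqref{eq:ratio},
\[
\ln\phi(M)\ge\sum_{n=0}^MF_-(y_n+2\omega)-CM\ln M\ge\Aup(z)-\err .
\]
The last step compares a Riemann sum with its integral. The function $F_-$ is monotone and
bounded by $\Delta$, so the shift by $2\omega$ costs at most $C\omega M\Delta$.

If $n_j=n$ with $1\le n<n^*$, then Eq.~\eqref{eq:multi} gives
\begin{equation}
\frac{\EE[\phi(n_{j+1})\mid\text{past}]}{\phi(n)}
\le1+\frac{a_n}{4r_n}+e^{-17\Delta}-\frac{q_n}2\le1-e^{-16\Delta}.
\label{eq:drift}
\end{equation}
If $n=0$, the conditional mean is at most $2$. If $n\ge n^*$, then $\phi$ cannot increase.
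Thus $\phi(n_j)-j$ is a supermartingale. By optional stopping, the count reaches $n^*$ or
more by the index $J$ with probability at most $[\phi(n_0)+J]/\phi(M)$.

A long excursion that stays below $n^*$ has at most $J$ possible starting indices. By
Eq.~\eqref{eq:drift} and $\phi(M)\le e^{M\Delta}$, each of them has probability at most
\[
\phi(M)\big(1-e^{-16\Delta}\big)^{J_0-1}\le1/\phi(M).
\]
Adding the two bounds proves part 2.

\paragraph*{Part 3.}
Suppose that the count equals $n\ge1$. It changes within $J_0$ slots with probability at
least $1/2$, because $q_n\ge e^{-15\Delta}$. In each slot, the conditional probability of a
decrease is at least $1/(1+r_n)$ times that of a change. So the first change occurs within
$J_0$ slots, and is a decrease, with probability at least $1/[2(1+r_n)]$. A run of
decreases visits each value at most once, which gives the product bound. Finally,
Eq.~\eqref{eq:ratio} and the same comparison of Riemann sums give
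\[
\sum_{n=1}^M\ln[2(1+r_n)]\le\sum_{n=1}^MF_+(y_n+2\omega)+C\omega M\Delta+CM\ln M
\le\Adn(z)+\err .
\]

\paragraph*{The mirror statement.}
Use Eq.~\eqref{eq:mirror} in place of Eq.~\eqref{eq:ratio}, with $z=0$ in part 1. By
Eq.~\eqref{eq:ends}, the index $n^*$ is reached before $y_n$ falls below $3\omega$, so
parts 1 and 2 are unchanged. In part 3, at each of the at most $4\sqrt M$ values with
$y_n<3\omega$, require a decrease in the very next slot and use Eq.~\eqref{eq:foot}. The
factors $e^{-16\Delta}$ are absorbed into $\err$, and the powers of $z$ give the stated
extra factor. \qed

\end{document}
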